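\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title[The largest detectable order of residual correlation]{The largest order of residual correlation that can be detected in an autoregressive process}
\author{Claude}
\date{Autonomous unpublished manuscript}

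\begin{abstract}
We consider a stable autoregression of fixed order, started at zero, whose noise is an autoregression of order $q$ with a spectral density bounded away from zero and infinity. We ask how large $q$ may be if the residual correlation is to be detected from $n$ observations. Let $a$ be the smallest modulus of the characteristic roots of the regression, and let $b$ bound the moduli of those of the noise. For simple roots and regular innovations, such as Gaussian ones, we show that a correlation of small fixed size is uniformly detectable if and only if $n\gg a^{-2q}$ when $b\geq a$, and if and only if $n\gg q^{2\nu/(1-\nu)}\log^2q$ when $b<a$, where $\nu=\log a/\log b$. For roots of any multiplicity, we obtain the minimax detection rate up to constants, provided that it lies below a fixed negative power of $\log n$. It is governed by the smallest eigenvalue of Pro\"ia's covariance matrix, evaluated at an effective order which is at most logarithmic. Once $q$ exceeds this order, the same rate is locally minimax for estimating the autoregressive parameter.
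\end{abstract}

\maketitle

\section{Introduction}

Least squares is in general inconsistent when a regression on lagged values has an autocorrelated noise, and the residuals then give a distorted picture of that noise. This was pointed out for the Durbin-Watson statistic by Nerlove and Wallis \cite{NW66}. It was followed by the corrected procedures of Durbin \cite{D70}, Box and Pierce \cite{BP70}, Breusch \cite{B78} and Godfrey \cite{G78}. More recently, Pro\"ia \cite{P18} studied the model
\begin{equation}\label{Mod}
\cA(L)Y_t=Z_t,\qquad \cB(L)Z_t=V_t,
\end{equation}
where $L$ is the lag operator, $(V_t)$ is a white noise, and $\cA$ and $\cB$ are causal polynomials with parameters $\theta\in\dR^p$ and $\rho\in\dR^q$. He identified the limits of the least squares estimators of $\theta$ and $\rho$. He then built, for each fixed $q$, a test of $\cH_0:\rho=0$ which is consistent against each fixed alternative outside an exceptional set. Our purpose is to determine how far such a guarantee can be made uniform in the alternative and in $q$, by any test at all.

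Tests using a growing number of residual autocorrelations are available, see Hong \cite{H96} and Guay, Guerre and Lazarov\'a \cite{GGL13}. Their power is expressed through the correlation of the residuals at a pseudo-true parameter. In \eqref{Mod}, this is not the correlation of $(Z_t)$, since the bias of least squares may absorb almost all of the latter. A symptom is the observation of \cite{BP70} that the covariance matrix of many residual autocorrelations is nearly singular. The instability of the estimated roots of long autoregressions \cite{NN08}--\cite{OU12} is another. We are not aware of an earlier minimax result for $\rho$ itself when $q$ grows.

The answer depends on the smallest modulus $a$ of the characteristic roots of $\cA$, and on a bound $b\leq1$ for those of $\cB$. Throughout, $p$ is fixed and the spectral density of the noise is bounded above and below. The lower bounds also need a regular innovation density. If $b\geq a$, and in particular under causality alone, we construct a noise with a correlation of fixed size that no test detects from $o(a^{-2q})$ observations. Hence no procedure is uniformly consistent beyond a logarithmic order. If $b<a$, the required sample size becomes polynomial in $q$. Both thresholds are exact up to constants when the roots of $\cA$ are simple (Theorem \ref{ThmThr}).

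In Section 2 we introduce an effective order $K$ and a rate $r_n$, which we relate to the covariance matrix of \cite{P18}. Section 3 contains the lower bounds. In Section 4 we estimate $\theta$ without fitting the noise, and in Section 5 we build a test. When $r_n$ is below a fixed negative power of $\log n$, the test attains the optimal rate $r_n$, and so does the estimator if $q>K$. The proofs are gathered in the Appendix.

Several of our tools are borrowed. The exponent $\nu$ and the truncation at a logarithmic degree are those of stable analytic continuation, see Demanet and Townsend \cite{DT19}, and Ibragimov \cite{I07} for a related problem on spectral densities. Here no uniform bound is assumed on $\log\cB$ outside the unit disc, and the dependence on $q$ has to be drawn from the degree and the location of the zeros. Our first example is a para-orthogonal polynomial \cite{JNT89}. The expression of cepstral coefficients as power sums is classical, see \cite{BEL01}, and the factorization of a windowed spectral estimate goes back to Bhansali \cite{Bh74}. We invert power sums by interpolation, in the manner of Tur\'an \cite{T84}.

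\smallskip
\noindent\textbf{Notations.} For a power series $h$, $[z^k]h$ is its $k$-th coefficient, $\Vert h\Vert$ and $\Vert h\Vert_1$ are the $\ell^2$ and $\ell^1$ norms of its coefficients, and $\Vert h\Vert_\infty=\sup_{|z|\leq1}|h(z)|$. Vectors carry the Euclidean norm. The \emph{modes}, or characteristic roots, of a polynomial $P$ with $P(0)=1$ are the inverses $x_i$ of its zeros. Its cepstral coefficients are
\begin{equation}\label{Cep}
\gamma_k(P)=-[z^k]\log P=\frac1k\sum_i x_i^k,\qquad k\geq1.
\end{equation}
The positive constants $c$ and $C$ may change from line to line. They may depend on $\theta$, $\Theta$, $b$, $M$ below and on the law of $V_1$, but never on $n$ or $q$. We write $x\asymp y$ when $cy\leq x\leq Cy$.

\section{On the model and its effective order}

For $\vt\in\dR^p$ and $\rho\in\dR^q$, let
\[
\cA_\vt(z)=1-\vt_1z-\dots-\vt_pz^p,\qquad \cB_\rho(z)=1-\rho_1z-\dots-\rho_qz^q.
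\]
Denote by $\dP_{\vt,\rho}$ the law of $(Y_1,\dots,Y_n)$ in \eqref{Mod} with these polynomials, all variables being zero for $t\leq0$. The order $q=q_n\geq1$ may depend on $n$. The innovations $V_1,V_2,\dots$ are independent and identically distributed, centered, with variance $\sigma^2>0$ and a finite fourth moment. For the lower bounds only, we also require a positive density $f$ such that, for some $I<\infty$,
\begin{equation}\tag{R}
\int f(v)\log\frac{f(v)}{f(v+x)}\,\dd v\leq Ix^2\qquad\text{for all }x\in\dR.
\end{equation}
This holds for the Gaussian, Laplace and logistic laws.

We fix a causal parameter $\theta$ with $\theta_p\neq0$, and write
\[
\cA(z)=\cA_\theta(z)=\prod_{i=1}^p(1-\lambda_iz),\qquad a=\min_i|\lambda_i|\in(0,1).
\]
Let $m$ be the largest multiplicity of a mode of modulus $a$, and set
\[
\kappa_k=k^{m-1}a^{-k}.
\]
Let $\Theta$ be a compact set of causal parameters containing a neighborhood of $\theta$. Given $0<b\leq1$ and $M>1$, let $\cR_q$ be the set of $\rho\in\dR^q$ such that all modes of $\cB_\rho$ have modulus at most $b$ and
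\[
M^{-1}\leq|\cB_\rho(z)|\leq M\qquad\text{for }|z|=1.
\]
For $b=1$, this is causality together with a bound on the spectral density of the noise. The minimax testing risk at separation $\veps$ is
\[
R_n(\veps)=\inf_\phi\Big\{\sup_{\vt\in\Theta}\dE_{\vt,0}[\phi]+\sup_{\rho\in\cR_q,\ \Vert\rho\Vert\geq\veps}\dE_{\theta,\rho}[1-\phi]\Big\},
\]
where an empty supremum is zero. The infimum runs over all tests, including those that use $\theta$ and $f$. Our own statistic will only use $p$, $q$ and $b$.

The test of \cite{P18} is standardized by an estimate of the matrix
\[
\Sigma_q=I_q-\sigma^{-2}\,\Upsilon\Delta_p^{-1}\Upsilon^\top,
\]
denoted there by $\Sigma_\rho^0$. For the stationary solution of $\cA(L)Y_t=V_t$, $\Delta_p$ is the covariance matrix of $(Y_t,\dots,Y_{t-p+1})$, and $\Upsilon$ is the cross-covariance of $(V_t,\dots,V_{t-q+1})$ with this vector.

\begin{prop}\label{PropEig}
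For all $q\geq1$, we have $\lambda_{\min}(\Sigma_q)\asymp\kappa_q^{-2}$.
\end{prop}
\begin{proof}See Appendix.\end{proof}

Thus $\Sigma_q$ is always invertible, but it is exponentially ill-conditioned. The constraint on the modes of the noise limits how much of this matters. Define the \emph{effective order} and the associated rate by
\begin{equation}\label{K}
K=\min\Big\{k\geq1:\ k=q\ \text{ or }\ \frac{qb^k}{k}\leq\frac1{\sqrt n}\Big\},\qquad r_n=\frac{\kappa_K}{\sqrt n}.
\end{equation}
By Proposition \ref{PropEig}, $r_n\asymp(n\lambda_{\min}(\Sigma_K))^{-1/2}$. The minimality of $K$ gives
\begin{equation}\label{Kb}
b^{-K}\leq\frac{2q\sqrt n}{bK}\ \text{ always},\qquad b^{-K}\geq\frac{q\sqrt n}{K}>\sqrt n\ \text{ if }K<q.
\end{equation}
In particular, $K<q$ forces $b<1$ and $K\geq c\log n$. If in addition $r_n\leq1$, it forces $b<a$. For $b<a$, put
\[
\nu=\frac{\log a}{\log b}\in(0,1).
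\]
If $b<a$ and $q$ is bounded by a power of $n$, then \eqref{Kb} yields
\begin{equation}\label{Rate}
r_n\asymp
\begin{cases}
q^{m-1}a^{-q}\,n^{-1/2}&\text{if }K=q,\\[0.5ex]
(\log n)^{m-1}\,(q/\log n)^{\nu}\,n^{-(1-\nu)/2}&\text{if }K<q.
\end{cases}
\end{equation}
The transition takes place at $q=\log n/(2\log(1/b))+O(1)$.

Our results on rates are stated under the condition
\begin{equation}\tag{S}
r_n\,(\log n)^{5p+2}\longrightarrow0,
\end{equation}
which implies $K=O(\log n)$. For any $\delta>0$, it holds if $q\leq(1-\delta)\log n/(2\log(1/a))$. When $b<a$, it holds more generally if $q\leq n^{(1-\nu)/(2\nu)-\delta}$.

\section{On the correlations that no test can detect}

Define the critical sample size, for $q\geq2$, by
\begin{equation}\label{Nstar}
n^*(q)=
\begin{cases}
a^{-2q}&\text{if }b\geq a,\\
q^{2\nu/(1-\nu)}\log^2q&\text{if }b<a.
\end{cases}
\end{equation}
We write $\KL$ for the Kullback-Leibler divergence.

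\begin{thm}\label{ThmEx}
Assume \textnormal{(R)}. For every large enough $q$, there exist $\vt\in\Theta$ and $\rho\in\cR_q$ such that $\Vert\rho\Vert\geq c$, $\Vert\vt-\theta\Vert\geq c$ and, for all $n\geq1$,
\[
\KL(\dP_{\vt,0},\dP_{\theta,\rho})\leq\frac{Cn}{n^*(q)}.
\]
If $b\geq a$, then moreover every factorization $\cA\cB_\rho=\cA_1\cB_1$ with $\deg\cA_1=p$ and $\cA_1(0)=1$ satisfies $\Vert\cB_1-1\Vert\geq c$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

When $n=o(n^*(q))$, every statistic therefore behaves as if the noise were white and the parameter were $\vt$, although $\vt$ is wrong by a fixed amount. The last assertion shows that the correlation cannot be removed by exchanging modes between the two polynomials. When $b<a$, such an exchange is excluded by the definition of $\cR_q$.

For $p=1$ and $b\geq|\theta|$, the example is $\vt=(1-\delta)\theta$ and
\[
\cB_\rho(z)=1+\delta\sum_{k=1}^{q-1}(\theta z)^k+(\theta z)^q,
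\]
with $\delta>0$ small. All its modes have modulus $|\theta|$, and $(1-\theta z)\cB_\rho(z)$ differs from $1-\vt z$ by two coefficients of order $|\theta|^q$. For $b<a$, we take instead a high power of a truncated root of $\cA_\vt/\cA$. The same device gives a local bound.

\begin{thm}\label{ThmLoc}
Assume \textnormal{(R)} and \textnormal{(S)}. There is $t_0>0$ such that, for all large $n$ and all $0<t\leq t_0$, one can find $\vt\in\Theta$ and $\rho\in\cR_q$ with
\[
\Vert\rho\Vert\geq c\,t\,r_n,\qquad\Vert\vt-\theta\Vert\asymp t\,r_n,\qquad\KL(\dP_{\vt,0},\dP_{\theta,\rho})\leq Ct^2.
\]
The constants do not depend on $t$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

\section{On the estimation of $\theta$ under a noise of large order}

Under $\dP_{\vt,\rho}$, the process is autoregressive with polynomial
\[
\cC(z)=\cA_\vt(z)\cB_\rho(z)=1-\sum_{k\geq1}\beta_kz^k.
\]
We have $\gamma_k(\cC)=\gamma_k(\cA_\vt)+\gamma_k(\cB_\rho)$. If $K<q$, then \eqref{Cep} and \eqref{K} give
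\begin{equation}\label{Small}
|\gamma_k(\cB_\rho)|\leq\frac{qb^k}{k}\leq\frac1{\sqrt n}\qquad\text{for all }k\geq K.
\end{equation}
Beyond lag $K$, the contribution of the noise to the cepstrum is thus no larger than the sampling error. Let $H=\lceil\log^4n\rceil$ and
\[
\wh\ell_h=\frac1n\sum_{t=|h|+1}^nY_tY_{t-|h|},\qquad\wh g(x)=\sum_{|h|\leq H}\wh\ell_h\,\de^{\di hx}.
\]
For $1\leq k\leq H$, define
\[
\wh\gamma_k=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(kx)\log\wh g(x)\,\dd x,\qquad
\wh\beta_k=-[z^k]\exp\Big(-\sum_{i=1}^H\wh\gamma_iz^i\Big),
\]
with $\wh\gamma_k=0$ if $\wh g$ is not everywhere positive.

\begin{lem}\label{LemSto}
Assume $K=O(\log n)$. Uniformly in $\vt\in\Theta$ and $\rho\in\cR_q$, we have $\sum_{k>H}|\beta_k|=O(1/n)$ and
\[
\max_{1\leq k\leq H}\frac{|\wh\gamma_k-\gamma_k(\cC)|+|\wh\beta_k-\beta_k|}{1+|k-K|}=O_\dP(n^{-1/2}).
\]
\end{lem}
\begin{proof}See Appendix.\end{proof}

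The next lemma is deterministic. It recovers a polynomial of degree $p$ from $2p$ distant cepstral coefficients.

\begin{lem}\label{LemInv}
Let $K$ be any large enough integer. Let $\cA_1$ and $\cA_2$ be real polynomials of degree at most $p$, equal to $1$ at the origin, with all modes in the closed unit disc. Put
\[
\Delta=\max_{K<k\leq K+2p}|\gamma_k(\cA_1)-\gamma_k(\cA_2)|.
\]
\begin{enumerate}
\item[(i)] If $\Vert\cA_1-\cA\Vert\leq K^{-3p}$ and $K^{5p+2}a^{-K}\Delta\leq1$, then $\Vert\cA_1-\cA_2\Vert\leq C\kappa_K\Delta$.
\item[(ii)] If $\cA_1=\cA$ and its modes are simple, then $\Vert\cA_1-\cA_2\Vert\leq CKa^{-K}\Delta$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix.\end{proof}

Let $\wt\theta_n$ be a measurable minimizer of
\[
\max_{K<k\leq K+2p}|\wh\gamma_k-\gamma_k(\cA_\vt)|
\]
over the compact set of $\vt\in\dR^p$ for which all modes of $\cA_\vt$ lie in the closed unit disc. It does not use $a$ or $m$.

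\begin{thm}\label{ThmEst}
Assume \textnormal{(S)}, and that $K<q$ for large $n$. Then
\[
\Vert\wt\theta_n-\vt\Vert=O_\dP(r_n)
\]
under $\dP_{\vt,\rho}$, uniformly in $\Vert\vt-\theta\Vert\leq K^{-3p}$ and $\rho\in\cR_q$. If \textnormal{(R)} also holds, then for large $n$ every estimator $T_n$ satisfies
\[
\sup\dP_{\vt,\rho}(\Vert T_n-\vt\Vert\geq c\,r_n)\geq1/4,
\]
the supremum being taken over the same set.
\end{thm}
\begin{proof}See Appendix.\end{proof}

In this range, the bias of least squares can therefore be removed down to the second rate in \eqref{Rate}, and no further.

\section{An optimal testing procedure}

Under $\cH_0$, the coefficients $\beta_k$ vanish for $k>p$. We reject for large values of
\[
W_n=\sqrt n\,\max_{p<k\leq H}\frac{|\wh\beta_k|}{1+|k-K|}.
\]
The weights favor the lags close to $K$, because this is where the alternatives of Theorem \ref{ThmLoc} differ from an autoregression of order $p$.

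\begin{thm}\label{ThmTest}
Assume $K=O(\log n)$. Then $W_n=O_\dP(1)$ under $\dP_{\vt,0}$, uniformly in $\vt\in\Theta$. Moreover, $W_n\to\infty$ in probability under $\dP_{\theta,\rho}$, uniformly in $\rho\in\cR_q$ with $\Vert\rho\Vert\geq\veps_n$, in each of the following cases.
\begin{enumerate}
\item[(i)] $\veps_n/r_n\to\infty$, and either \textnormal{(S)} holds or $K=q$ for large $n$.
\item[(ii)] $\veps_n/(Kr_n)\to\infty$, and the modes of $\cA$ are simple.
\end{enumerate}
In both cases, $R_n(\veps_n)\to0$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

We now combine this with Section 3. Recall from \cite[Section 2.4]{Ts09} that the two errors of any test between two laws with divergence $\KL$ add up to at least
\begin{equation}\label{TwoPoint}
\max\big\{1-\sqrt{\KL/2},\ \tfrac12\de^{-\KL}\big\}.
\end{equation}

\begin{thm}\label{ThmRate}
Assume \textnormal{(R)} and \textnormal{(S)}. Then $R_n(\veps_n)\to1$ if $\veps_n/r_n\to0$, and $R_n(\veps_n)\to0$ if $\veps_n/r_n\to\infty$.
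\end{thm}
\begin{proof}
For the first claim, apply Theorem \ref{ThmLoc} and \eqref{TwoPoint} with $t$ arbitrarily small. The second is Theorem \ref{ThmTest}(i).
\end{proof}

For correlations of fixed size, condition (S) is not needed.

\begin{thm}\label{ThmThr}
Assume \textnormal{(R)}, that the modes of $\cA$ are simple, and that $q\to\infty$. There is $\veps_0>0$ such that, for every fixed $0<\veps\leq\veps_0$,
\[
R_n(\veps)\longrightarrow0\qquad\text{if and only if}\qquad\frac{n}{n^*(q)}\longrightarrow\infty.
\]
If $n/n^*(q)\to0$, then $R_n(\veps)\to1$. This last claim and the necessity part hold for modes of any multiplicity.
\end{thm}
\begin{proof}See Appendix.\end{proof}

As an illustration, take the second model simulated in \cite{P18}, which is Gaussian with modes $0.9$ and $0.8$. For every $b\geq0.8$, the threshold is $q=\log n/(2\log1.25)+O(1)$, about $2.24\log n$. For $b=0.64$, we have $\nu=1/2$. Detection is then possible exactly when $q=o(\sqrt n/\log n)$, and the second rate in \eqref{Rate} is $(q/\log n)^{1/2}n^{-1/4}$. For $b<0.8^3$, the order of the noise may exceed the sample size.

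\section{Concluding remarks}

The consistency theorem of \cite{P18} concerns a fixed order and a fixed alternative, and our results do not contradict it. They show that, under causality alone, no modification of the statistic or of its calibration can make it uniform past the order $\log n/(2\log(1/a))$. To go further within our classes, the noise must be less persistent than every mode of the regression.

Several points are left open. For multiple modes, we have the exact rate under (S) but not the exact threshold. For estimation, the upper bound is proved only when $K<q$. The lower bounds do not cover irregular innovations such as uniform ones. Our procedures take $b$ as known, and we have shown that $W_n$ is tight under the null without deriving a limiting distribution. Finally, we have not determined how close the statistics of \cite{B78}, \cite{G78} and \cite{P18} come to the rate $r_n$.

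\section*{Technical appendix}

We group the modes by modulus and write $\cA=\prod_\alpha D_\alpha$, where $D_\alpha(0)=1$ and all modes of $D_\alpha$ have modulus $\alpha$. These factors are real and pairwise coprime. Let $m_\alpha$ be the largest multiplicity in $D_\alpha$, so that $m_a=m$. For a polynomial $P$ of degree at most $p$, put $\wt P(z)=z^pP(1/z)$.

\begin{alem}\label{LemRec}
Let $d=\deg D_\alpha$, and let $N$ be a real polynomial with $N(0)=0$ and $\deg N\leq d$. Write $u=N/D_\alpha=\sum_{k\geq1}u_kz^k$ and $U_k=(u_{k+1},\dots,u_{k+d})^\top$. Then $\Vert N\Vert\asymp\Vert U_0\Vert$ and
\[
\Vert U_i\Vert\leq C(1+|k-i|)^{m_\alpha-1}\alpha^{i-k}\Vert U_k\Vert\qquad\text{for all }i,k\geq0.
\]
In particular, $\sum_{i>k}|u_i|\leq C\Vert U_k\Vert$. If $\alpha=a$, then for each $k\geq1$ one can choose $N$ such that $\Vert U_k\Vert=1$ and $\Vert(u_1,\dots,u_{\min(k,d)})\Vert\geq c\kappa_k$.
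\end{alem}
\begin{proof}
The map $N\mapsto U_0$ is a fixed linear bijection. We have $U_{k+1}=FU_k$, where $F$ is the companion matrix of $D_\alpha$. This matrix has one Jordan block per distinct mode, so the operator norm of $F^k$ is of order $(1+|k|)^{m_\alpha-1}\alpha^k$ for all $k\in\mathbb Z$. This gives the inequality. For the last claim, if $k\geq d$, let $U_k$ be a unit vector at which $F^{-k}$ attains its norm. For the finitely many $k<d$, take $U_0$ proportional to the first basis vector.
\end{proof}

\begin{alem}\label{LemDiv}
If $\rho\in\dR^q$ and $\cA\cB_\rho=1-\sum_k\beta_kz^k$, then
\[
\Vert\rho\Vert\leq C\kappa_q\max_{p<k\leq p+q}\frac{|\beta_k|}{1+|k-q|}.
\]
\end{alem}
\begin{proof}
Call the maximum $w$. By partial fractions, the coefficients $\pi_i$ of $1/\wt\cA$ satisfy $|\pi_i|\leq C(1+i)^{m-1}a^{-i}$. Reversing the product $\cA\cB_\rho$ and dividing by $\wt\cA$ gives
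\[
\rho_j=\sum_{l=0}^{q-j}\pi_{q-j-l}\,\beta_{p+q-l},\qquad1\leq j\leq q.
\]
Since $|\beta_{p+q-l}|\leq Cw(1+l)$, we get $|\rho_j|\leq Cw\kappa_q\,a^j\sum_{l\geq0}(1+l)a^l$. It remains to sum over $j$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{PropEig}.}
For $x\in\dR^q$, put $x(z)=\sum_{i=1}^qx_iz^i$. Then $\sigma^2x^\top\Sigma_qx$ is the residual variance of $\sum_ix_iV_{t-i}$ after projection on $Y_{t-1},\dots,Y_{t-p}$. Hence
\[
x^\top\Sigma_qx=\min\big\{\Vert x(z)-P/\cA\Vert^2:\ P(0)=0,\ \deg P\leq p\big\}.
\]
Since $|\cA|\leq2^p$ on the unit circle, Lemma \ref{LemDiv} with $\rho=x$ gives
\[
\Vert x-P/\cA\Vert\geq2^{-p}\max_{k>p}|[z^k](\cA x)|\geq c\Vert x\Vert/\kappa_q.
\]
Conversely, take $u=N/D_a$ from the last claim of Lemma \ref{LemRec} with $k=q$. Let $x=(u_1,\dots,u_q)^\top$ and $P=N\cA/D_a$. Then $\Vert x\Vert\geq c\kappa_q$ and $\Vert x-P/\cA\Vert\leq\sum_{i>q}|u_i|\leq C$.\hfill$\Box$

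\begin{alem}\label{LemKL}
Assume \textnormal{(R)}. If $\vt\in\Theta$ and $\cA\cB_\rho=\cA_\vt(1+h)$, then
\[
\KL(\dP_{\vt,0},\dP_{\theta,\rho})\leq I\sigma^2n\Vert h\Vert_\infty^2.
\]
\end{alem}
\begin{proof}
The two densities are $\prod_tf(\cA_\vt(L)y_t)$ and $\prod_tf(\cA(L)\cB_\rho(L)y_t)$. Under the first law, $\cA(L)\cB_\rho(L)Y_t=V_t+h(L)V_t$. As $h(0)=0$, the variable $h(L)V_t$ depends only on $V_1,\dots,V_{t-1}$. Its second moment is at most $\sigma^2\Vert h\Vert^2\leq\sigma^2\Vert h\Vert_\infty^2$. Apply (R) conditionally on the past and sum over $t$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThmEx}.}
Choose a mode $a\zeta$ of $\cA$ with $|\zeta|=1$. Let $P(w)=1-\zeta w$ if $\zeta$ is real, and $P(w)=(1-\zeta w)(1-\bar\zeta w)$ otherwise. Put $d=\deg P$. Let $P_1$ be the real polynomial obtained on replacing $\zeta$ by $\zeta(1-\delta\de^{\di\varphi})$. Here $0<\delta\leq1/2$ is small and fixed, $|\varphi|\leq\pi/3$, and $\varphi=0$ if $\zeta$ is real. The modes of $P_1$ have modulus at most $(1-\delta/2)^{1/2}$. Set
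\[
J(z)=\frac{P_1(az)}{P(az)},\qquad\cA_\vt=\cA J.
\]
For $\delta$ small enough, and uniformly in $\varphi$, we have $\vt\in\Theta$ and $M^{-1/2}\leq|J|\leq M^{1/2}$ on the closed unit disc. Once $\delta$ is fixed, we also have $\Vert J-1\Vert\geq c$ and $\Vert\vt-\theta\Vert\geq c$.

It is enough to find a real polynomial $\cB_\rho$ of degree at most $q$, with $\cB_\rho(0)=1$ and modes of modulus at most $b$, such that
\begin{equation}\label{Goal}
\cB_\rho=J(1+h),\qquad\Vert h\Vert_\infty^2\leq C/n^*(q).
\end{equation}
Indeed, for large $q$ this gives $\rho\in\cR_q$ and $\Vert\rho\Vert\geq c$, and Lemma \ref{LemKL} bounds the divergence.

\smallskip
\emph{The case $b\geq a$.} Let $P_1^*(w)=w^dP_1(1/w)$ and $Q=P_1\pm w^qP_1^*$. Since $P_1^*/P_1$ is a finite Blaschke product, $|w^qP_1^*|<|P_1|$ for $|w|<1$ and $|w^qP_1^*|>|P_1|$ for $|w|>1$. So all $q+d$ zeros of $Q$ lie on the unit circle, and $Q(0)=1$. Moreover, $Q(\bar\zeta)=0$ if and only if
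\[
P_1(\bar\zeta)\big/\overline{P_1(\bar\zeta)}=\mp\bar\zeta^{\,q+d}.
\]
If $\zeta$ is real, the left-hand side is $1$ and one of the two signs works. Otherwise,
\[
P_1(\bar\zeta)=\delta\de^{\di\varphi}\big(1-\bar\zeta^2+O(\delta)\big),\qquad\bar\zeta^2\neq1.
\]
For small $\delta$, the left-hand side then covers an arc of length greater than $\pi$ as $\varphi$ varies. Such an arc contains one of any two opposite points, and we choose $\varphi$ and the sign accordingly.

As $Q$ is real, it is now divisible by $P$. The polynomial $\cB_\rho(z)=Q(az)/P(az)$ has degree $q$, and all its modes have modulus $a\leq b$. It satisfies \eqref{Goal}, because
\[
h(z)=\pm(az)^q\,\frac{P_1^*(az)}{P_1(az)},\qquad\Vert h\Vert_\infty\leq a^q.
\]

Now suppose $\cA\cB_\rho=\cA_1\cB_1$ as in the statement. All $p$ modes of $\cA_1$ have modulus at least $a$, whereas $\cA_\vt$ has a mode $y$ with $|y|\leq a(1-\delta/2)^{1/2}$. Thus $|\wt\cA_1(y)|\geq c$ and $\wt\cA_\vt(y)=0$, so that $\Vert\cA_1-\cA_\vt\Vert\geq c$. The last assertion follows from
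\[
2^p\Vert\cB_1-1\Vert\geq\Vert\cA\cB_\rho-\cA_1\Vert\geq c-Ca^q.
\]

\smallskip
\emph{The case $b<a$.} Take $\varphi=0$. By \eqref{Cep}, $|[z^k]\log J|\leq2a^k/k$. Let $k_0$ be the largest integer with $(a/b)^{k_0}\leq c_0q$, where $c_0>0$ will be chosen small, and let $j=\lfloor q/k_0\rfloor$. For large $q$, we have $j\geq k_0\geq2$ and $jk_0\geq q/2$.

The coefficients $e_k$ of $J^{1/j}$ are dominated by those of $(1-az)^{-2/j}$. Hence, for $k\geq1$,
\[
|e_k|\leq\frac{2a^k}{jk}\prod_{i=1}^{k-1}\Big(1+\frac2{ji}\Big)\leq\frac{2a^k}{jk}(\de k)^{2/j}\leq\frac{2\de^2a^k}{j\min(k,k_0)}.
\]
The last step uses $(\de k_0)^{2/k_0}\leq\de^2$ and the fact that $k^{2/j-1}$ is nonincreasing. Put
\[
G(z)=1+\sum_{k=1}^{k_0}e_kz^k,\qquad\cB_\rho=G^j,
\]
so that $\deg\cB_\rho\leq q$. For $|z|\leq1/b$,
\[
|G(z)-1|\leq\frac{C(a/b)^{k_0}}{jk_0}\leq2Cc_0,
\]
with $C$ independent of $c_0$. We choose $c_0$ to make this at most $1/2$. Then all modes of $\cB_\rho$ have modulus less than $b$.

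On the closed unit disc, $|G/J^{1/j}-1|\leq Ca^{k_0}/(jk_0)$. Raising to the power $j$ gives $\cB_\rho=J(1+h)$ with $\Vert h\Vert_\infty\leq Ca^{k_0}/k_0$. Finally, $k_0\asymp\log q$ and
\[
a^{k_0}=\big((a/b)^{k_0}\big)^{-\nu/(1-\nu)}\asymp q^{-\nu/(1-\nu)},
\]
which proves \eqref{Goal}.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{ThmLoc}.}
Let $0<t\leq1$ and $\eta=t/\sqrt n$. Take $u=N/D_a$ from the last claim of Lemma \ref{LemRec} with $k=K$, rescaled so that $\Vert U_K\Vert=\eta$. Then $\Vert N\Vert\asymp\eta\kappa_K=tr_n$. Define
\[
\cA_\vt=\cA(1+u)=\cA+N\cA/D_a.
\]
We have $\Vert\vt-\theta\Vert\asymp tr_n$, so $\vt\in\Theta$ for large $n$. By (S), $\Vert N\Vert K^{3p}\to0$ uniformly in $t$.

Let $s=a^{-K/(K+1)}$, so that $a^{-1/2}\leq s<1/a$ and $s^{-K}\leq a^{K-1}$. For $|z|\leq s$, we have $|D_a(z)|\geq(1-as)^p\geq cK^{-p}$. Hence $|u(z)|\leq C\Vert N\Vert K^p$, which tends to zero. Put $j=\lfloor q/K\rfloor\geq q/(2K)$, and define $v=\sum_{k\geq1}v_kz^k$ by
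\[
(1+u)^{1/j}=1+v/j.
\]
The binomial series gives $|v-u|\leq|u|^2$ when $|u|\leq1/2$, whatever $j$ is. By Cauchy's inequality and the bound $\Vert N\Vert s^{-K}\leq C\eta K^{p}$, for large $n$,
\[
|v_k-u_k|\leq C\Vert N\Vert^2K^{2p}s^{-k}\leq C\Vert N\Vert K^{3p}\,\eta\,s^{K-k}\leq\eta\,s^{K-k}.
\]
Together with Lemma \ref{LemRec}, this yields
\begin{equation}\label{vk}
|v_k|\leq C\eta(1+K-k)^{m-1}a^{k-K}\quad(k\leq K),\qquad\sum_{k>K}|v_k|\leq C\eta.
\end{equation}

Set $G=1+j^{-1}\sum_{k\leq K}v_kz^k$ and $\cB_\rho=G^j$, which has degree at most $q$. For $|z|\leq1/b$, \eqref{vk} and \eqref{Kb} give
\[
|G(z)-1|\leq
\begin{cases}
C\eta\,b^{-K}/j\leq Ct&\text{if }b<a,\\
C\eta K^ma^{-K}=CtKr_n&\text{if }b\geq a.
\end{cases}
\]
Both bounds are at most $1/2$ for $t\leq t_0$ and $n$ large. So the modes of $\cB_\rho$ have modulus less than $b$.

On the closed unit disc, \eqref{vk} gives $|G/(1+u)^{1/j}-1|\leq C\eta/j$. Thus $\cB_\rho=(1+u)(1+h)$ with $\Vert h\Vert_\infty\leq C\eta$. In particular $\Vert\cB_\rho-1\Vert_\infty\to0$, so that $\rho\in\cR_q$. Lemma \ref{LemKL} bounds the divergence by $Ct^2$. Finally, $\cB_\rho$ and $1+u$ have the same coefficients up to degree $K$, whence $\Vert\rho\Vert\geq c\eta\kappa_K=ctr_n$.\hfill$\Box$

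\bigskip
\noindent\textbf{Proof of Lemma \ref{LemSto}.}
All bounds below are uniform in $\vt$ and $\rho$, for $n$ large.

\smallskip
\emph{Decay of the coefficients.} We claim that $c\leq|\cC(z)|\leq C$ for $|z|\leq1+\log^{-2}n$. For $\cA_\vt$, this follows from the compactness of $\Theta$. For $\cB_\rho$, it holds on the closed unit disc by the maximum principle, and we extend it along radii.

If $K=q$, then $\Vert\rho\Vert\leq M$ and the Cauchy-Schwarz inequality give $|\cB_\rho'|\leq Cq^{3/2}=o(\log^2n)$ on the larger disc, which is enough. If $K<q$, then $b<1$ and $\cB_\rho$ has no zero there. We have $|\gamma_k(\cB_\rho)|\leq2\log M$, since this is a Fourier coefficient of $-2\log|\cB_\rho|$. We also have $k|\gamma_k(\cB_\rho)|\leq qb^k\leq Kb^{k-K}$. Using the first bound for $k\leq K$ and the second for $k>K$,
\[
\Big|\frac{\cB_\rho'(z)}{\cB_\rho(z)}\Big|\leq\sum_{k\geq1}k|\gamma_k(\cB_\rho)||z|^{k-1}\leq CK^2\leq C\log^2n.
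\]
This proves the claim. Write $1/\cC=\sum_k\psi_kz^k$. Cauchy's inequality gives
\begin{equation}\label{Decay}
|\beta_k|+|\psi_k|\leq C\exp\big(-k/(2\log^2n)\big),
\end{equation}
and in particular $\sum_{k>H}|\beta_k|=O(1/n)$.

\smallskip
\emph{The spectral estimate.} Let $g(x)=\sigma^2|\cC(\de^{\di x})|^{-2}$, which is bounded above and below. For $h\geq0$, its $h$-th Fourier coefficient is $\sigma^2\sum_i\psi_i\psi_{i+h}$, while
\[
\dE[\wh\ell_h]=\sigma^2\sum_{i\geq0}\psi_i\psi_{i+h}\Big(1-\frac{i+h}n\Big)_+.
\]
By \eqref{Decay}, $\sup_x|\dE[\wh g(x)]-g(x)|\leq C\log^6n/n$.

Next, the vector of observations is $Y=\Psi V$, where $\Psi$ is a triangular Toeplitz matrix of operator norm at most $\Vert1/\cC\Vert_\infty$. For a real vector $v=(v_h)$, we can write $\sum_hv_h\wh\ell_h=n^{-1}V^\top\Psi^\top T\Psi V$, where the Toeplitz matrix $T$ has squared Frobenius norm at most $n\Vert v\Vert^2$. Under a finite fourth moment, the variance of a quadratic form in $V$ is at most $C$ times its squared Frobenius norm. Therefore
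\begin{equation}\label{Var}
\operatorname{Var}\Big(\sum_{|h|\leq H}v_h\wh\ell_h\Big)\leq\frac{C\Vert v\Vert^2}n.
\end{equation}

\smallskip
\emph{Linearization.} Put $e=\wh g-\dE[\wh g]$. By \eqref{Var}, $\sup|e|=O_\dP(H/\sqrt n)$. So $\wh g$ is positive with probability tending to one, and $\log\wh g=\log g+e/g+O_\dP(H^2/n)$ uniformly in $x$. The $k$-th Fourier coefficient of $\log g$ is $\gamma_k(\cC)$. Hence, uniformly in $k\leq H$,
\[
\wh\gamma_k-\gamma_k(\cC)=\xi_k+O_\dP(H^2/n),\qquad\xi_k=\frac1{2\pi}\int_{-\pi}^\pi\frac{e(x)}{g(x)}\cos(kx)\,\dd x.
\]
Apply \eqref{Var} to the Fourier coefficients of $g(x)^{-1}\sum_kw_k\cos(kx)$. With Parseval's identity, this gives
\begin{equation}\label{Xi}
\dE\Big[\Big(\sum_{k\leq H}w_k\xi_k\Big)^2\Big]\leq\frac{C\Vert w\Vert^2}n\qquad\text{for all }w\in\dR^H.
\end{equation}
In particular, $\sum_{k\leq H}|\wh\gamma_k-\gamma_k(\cC)|=O_\dP(H/\sqrt n)$. Up to degree $H$, the series $1-\sum_k\wh\beta_kz^k$ equals $\cC\exp(-\sum_{k\leq H}(\wh\gamma_k-\gamma_k(\cC))z^k)$. Expanding the exponential in the norm $\Vert\cdot\Vert_1$, and using $\Vert\cC\Vert_1\leq CH$, we obtain uniformly in $k\leq H$
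\[
\wh\beta_k-\beta_k=\xi_k^*+O_\dP(H^3/n),\qquad\xi_k^*=[z^k]\Big(\cC\sum_{i\leq H}\xi_iz^i\Big).
\]
Since $\Vert\cC\Vert\leq C$, \eqref{Xi} shows that $\xi_k$ and $\xi_k^*$ have second moments at most $C/n$. We conclude by bounding the squared maximum by a sum, because $\sum_k(1+|k-K|)^{-2}\leq C$.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Lemma \ref{LemInv}.}
Let $x_1,\dots,x_p$ and $y_1,\dots,y_p$ be the modes of $\cA_1$ and $\cA_2$, completed by zeros. We call these $2p$ points the nodes. By \eqref{Cep}, every polynomial $Q$ of degree less than $2p$ satisfies
\begin{equation}\label{PS}
\Big|\sum_ix_i^{K+1}Q(x_i)-\sum_iy_i^{K+1}Q(y_i)\Big|\leq CK\Delta\Vert Q\Vert_1.
\end{equation}

For (ii), take $Q(x)=\wt\cA_2(x)\prod_{l\neq i}(x-\lambda_l)$. Only one term remains in \eqref{PS}, and it gives $|\wt\cA_2(\lambda_i)|\leq CKa^{-K}\Delta$. The polynomial $\wt\cA_2-\wt\cA$ has degree less than $p$, so the claim follows by Lagrange interpolation at $\lambda_1,\dots,\lambda_p$.

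For (i), we use the following fact. Let $\Omega\subset\{|x|<2\}$ be an annulus centered at the origin, whose boundary is at distance at least $\tau\in(0,1]$ from the nodes. Let $\chi$ be analytic near its closure. Then there is a polynomial $Q$ of degree less than $2p$, equal to $\chi$ at the nodes in $\Omega$ and to zero at the others, such that
\begin{equation}\label{Herm}
\Vert Q\Vert_1\leq C\tau^{-2p}\sup_{\partial\Omega}|\chi|.
\end{equation}
Indeed, list the nodes as $z_1,\dots,z_{2p}$ and take the Hermite interpolant of $\chi\mathbf 1_\Omega$. Its coefficients in Newton's form are the divided differences
\[
\frac1{2\pi\di}\oint_{\partial\Omega}\frac{\chi(x)\,\dd x}{(x-z_1)\cdots(x-z_l)},\qquad1\leq l\leq2p,
\]
and \eqref{Herm} follows.

\smallskip
\emph{A rough bound.} We have $|\wt\cA(x_i)|\leq CK^{-3p}$, so each $x_i$ is within $CK^{-3}$ of a mode of $\cA$. By the pigeonhole principle, there is $r\in[a(1-2/K),a(1-1/K)]$ such that the circle $|x|=r$ is at distance at least $c/K$ from all nodes. All the $x_i$ lie outside this circle. Apply \eqref{PS} and \eqref{Herm} with $\Omega=\{r<|x|<2\}$ and $\chi(x)=x^{l-K-1}$. For $0\leq l\leq p$, we get
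\[
\Big|\sum_ix_i^l-\sum_{|y_i|>r}y_i^l\Big|\leq CK^{2p+1}a^{-K}\Delta\leq CK^{-3p-1}.
\]
For $l=0$ the left-hand side is an integer, so all the $y_i$ satisfy $|y_i|>r$ when $K$ is large. Newton's identities then give $\Vert\cA_1-\cA_2\Vert\leq CK^{-3p-1}$. Hence both polynomials are within $CK^{-3p}$ of $\cA$.

\smallskip
\emph{Separation of the moduli.} The $D_\alpha$ are pairwise coprime, so multiplication of factors with these degrees and constant term $1$ is a local diffeomorphism at $(D_\alpha)$. We may thus write
\[
\cA_i=\prod_\alpha D_{\alpha,i},\qquad\Vert D_{\alpha,i}-D_\alpha\Vert\leq CK^{-3p},\qquad i=1,2.
\]
Apply \eqref{PS} and \eqref{Herm} on a fixed thin annulus around $|x|=\alpha$, with $\chi(x)=x^l$ for $0\leq l<p$. Here $\tau\geq c$. Dividing by $k=K+1+l$, we find
\[
|\gamma_k(D_{\alpha,1})-\gamma_k(D_{\alpha,2})|\leq C\Delta,\qquad K<k\leq K+p.
\]

\smallskip
\emph{The sharp bound.} Put $N=D_{\alpha,2}-D_{\alpha,1}$ and $u=N/D_\alpha$. For $|z|\leq(1-1/K)/\alpha$, we have $|D_\alpha|\geq K^{-p}$ and $|D_{\alpha,1}|\geq K^{-p}/2$. On this disc,
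\[
\Big|\log\frac{D_{\alpha,2}}{D_{\alpha,1}}-u\Big|\leq CK^{2p}\Vert N\Vert\big(\Vert N\Vert+\Vert D_{\alpha,1}-D_\alpha\Vert\big)\leq CK^{-p}\Vert N\Vert.
\]
Cauchy's inequality gives $\Vert U_K\Vert\leq C\Delta+CK^{-p}\alpha^K\Vert N\Vert$. By Lemma \ref{LemRec},
\[
\Vert N\Vert\leq CK^{m_\alpha-1}\alpha^{-K}\Delta+C\Vert N\Vert/K.
\]
For large $K$, the last term is absorbed by the left-hand side. Since $K^{m_\alpha-1}\alpha^{-K}\leq C\kappa_K$ for every $\alpha$, multiplying the factors proves (i).\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{ThmEst}.}
Here $K\asymp\log n$, so the true parameter $\vt$ belongs to $\Theta$ for large $n$. By Lemma \ref{LemSto} and \eqref{Small}, the criterion defining $\wt\theta_n$ is $O_\dP(n^{-1/2})$ at $\vt$, and hence at $\wt\theta_n$. For $\cA_1=\cA_\vt$ and $\cA_2=\cA_{\wt\theta_n}$, we thus have $\Delta=O_\dP(n^{-1/2})$. By (S), $K^{5p+2}a^{-K}\Delta\to0$ in probability, and Lemma \ref{LemInv}(i) gives the upper bound.

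For the lower bound, fix $t$ in Theorem \ref{ThmLoc} so that the divergence is at most $1/2$. By (S), both parameter points belong to the set under consideration, and their autoregressive parameters are at distance at least $2cr_n$. Apply \eqref{TwoPoint} to the test that selects the one closest to $T_n$. One of its two errors is at least $1/4$, which is the claim.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{ThmTest}.}
Let
\[
w=\max_{p<k\leq H}\frac{|\beta_k|}{1+|k-K|}.
\]
By Lemma \ref{LemSto}, $W_n=\sqrt n\,w+O_\dP(1)$ uniformly. Under the null, $w=0$, which proves the first claim.

Now let $\cC=\cA\cB_\rho$ with $\rho\in\cR_q$. Fix $T\geq1$ and suppose that $w\leq T/\sqrt n$. We show that, for large $n$, $\Vert\rho\Vert\leq C_Tr_n$ in case (i) and $\Vert\rho\Vert\leq C_TKr_n$ in case (ii), where $C_T$ may also depend on $T$. Since $T$ is arbitrary, it will follow that $\sqrt n\,w\to\infty$ uniformly over $\Vert\rho\Vert\geq\veps_n$.

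If $K=q$, then $p+q\leq H$, and Lemma \ref{LemDiv} gives $\Vert\rho\Vert\leq CTr_n$.

Suppose that $K<q$, so that $K\asymp\log n$. Let $\cA_2$ be the truncation of $\cC$ at degree $p$, and let $E=\cC-\cA_2$. Then
\[
\Vert E\Vert_1\leq H^2w+O(1/n)\leq C_TH^2/\sqrt n.
\]
Since $|\cC|\geq c$ on the closed unit disc, the same is true of $\cA_2$. As $\cA_2$ has bounded degree and bounded coefficients, it stays away from zero on a fixed larger disc. So the coefficients of $1/\cA_2$ decay geometrically, uniformly in $\rho$. For $K<k\leq K+2p$, this gives $|[z^k](E/\cA_2)|\leq Cw$, and therefore
\[
|\gamma_k(\cC)-\gamma_k(\cA_2)|=\big|[z^k]\log(1+E/\cA_2)\big|\leq Cw+C\Vert E\Vert_1^2\leq C_T/\sqrt n.
\]
In view of \eqref{Small}, we may use Lemma \ref{LemInv} with $\cA_1=\cA$ and $\Delta\leq C_T/\sqrt n$. It gives $\Vert\cA_2-\cA\Vert\leq C_Tr_n$ under (S), and $\Vert\cA_2-\cA\Vert\leq C_TKr_n$ for simple modes. Finally, $\cB_\rho-1=(\cA_2-\cA+E)/\cA$, so that
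\[
\Vert\rho\Vert\leq C\Vert\cA_2-\cA\Vert+C_TH^2/\sqrt n.
\]
The last term is $o(r_n)$ because $a^{-K}\geq n^c$. This proves the two bounds.

For the test that rejects when $W_n>T$, the second error tends to zero for every $T$. The upper limit of the first error tends to zero as $T\to\infty$. Hence $R_n(\veps_n)\to0$.\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{ThmThr}.}
Let $\veps_0$ be the lower bound on $\Vert\rho\Vert$ in Theorem \ref{ThmEx}. By that theorem and \eqref{TwoPoint}, $R_n(\veps)\to1$ if $n/n^*(q)\to0$. Likewise, $R_n(\veps)$ stays away from zero along any subsequence on which $n/n^*(q)$ is bounded. Neither claim uses the simplicity of the modes.

Conversely, suppose that $n/n^*(q)\to\infty$ and that the modes are simple. If $b\geq a$, then $K\leq q=O(\log n)$ and $r_n\leq a^{-q}/\sqrt n\to0$. By \eqref{Kb}, $K=q$ for large $n$, and Theorem \ref{ThmTest}(i) applies.

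If $b<a$, then $q$ is bounded by a power of $n$, so $K=O(\log n)$. By \eqref{Kb},
\[
Kr_n=\frac{K(b^{-K})^\nu}{\sqrt n}\leq C\Big(\frac{q^{2\nu/(1-\nu)}\log^2n}{n}\Big)^{(1-\nu)/2}.
\]
The right-hand side tends to zero. This is clear for those $n$ with $q^{2\nu/(1-\nu)}\leq\sqrt n$. For the others, $\log n\leq C\log q$, so the ratio in parentheses is at most $Cn^*(q)/n$. Theorem \ref{ThmTest}(ii) completes the proof.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Bh74} Bhansali, R. J. Asymptotic properties of the Wiener-Kolmogorov predictor. I. \emph{J. Roy. Statist. Soc. Ser. B 36} (1974).

\bibitem{BP70} Box, G. E. P., and Pierce, D. A. Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc. 65} (1970).

\bibitem{B78} Breusch, T. S. Testing for autocorrelation in dynamic linear models. \emph{Australian Economic Papers 17} (1978).

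\bibitem{BEL01} Byrnes, C. I., Enqvist, P., and Lindquist, A. Cepstral coefficients, covariance lags, and pole-zero models for finite data strings. \emph{IEEE Trans. Signal Process. 49} (2001).

\bibitem{DT19} Demanet, L., and Townsend, A. Stable extrapolation of analytic functions. \emph{Found. Comput. Math. 19} (2019). arXiv:1605.09601.

\bibitem{D70} Durbin, J. Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables. \emph{Econometrica 38} (1970).

\bibitem{G78} Godfrey, L. G. Testing against general autoregressive and moving average error models when the regressors include lagged dependent variables. \emph{Econometrica 46} (1978).

\bibitem{GGL13} Guay, A., Guerre, E., and Lazarov\'a, \v S. Robust adaptive rate-optimal testing for the white noise hypothesis. \emph{J. Econometrics 176} (2013). arXiv:1106.2014.

\bibitem{H96} Hong, Y. Consistent testing for serial correlation of unknown form. \emph{Econometrica 64} (1996).

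\bibitem{I07} Ibragimov, I. On the estimation of an analytic spectral density outside of the observation band. Preprint, SFB 701, Universit\"at Bielefeld (2007).

\bibitem{JNT89} Jones, W. B., Nj\aa stad, O., and Thron, W. J. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. \emph{Bull. London Math. Soc. 21} (1989).

\bibitem{NW66} Nerlove, M., and Wallis, K. F. Use of the Durbin-Watson statistic in inappropriate situations. \emph{Econometrica 34} (1966).

\bibitem{NN08} Nielsen, B., and Nielsen, H. B. Properties of estimated characteristic roots. Working paper, Nuffield College, Oxford (2008).

\bibitem{OU12} Onatski, A., and Uhlig, H. Unit roots in white noise. \emph{Econometric Theory 28} (2012).

\bibitem{P18} Pro\"ia, F. Testing for residual correlation of any order in the autoregressive process. \emph{Comm. Statist. Theory Methods 47} (2018). arXiv:1312.2240.

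\bibitem{Ts09} Tsybakov, A. B. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{T84} Tur\'an, P. \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.

\end{thebibliography}

\end{document}
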